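\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bB}{\mathbf B}
\newcommand{\bW}{\mathbf W}
\newcommand{\br}{\mathbf r}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Law}{Law}

\title{A short proof of the coercivity condition\\ for interacting particle systems}
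\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Lu established the coercivity condition, which makes an interaction kernel
identifiable, for a class of stochastic systems with any number of particles. We give a
short proof of their result. At the stationary density, Plancherel's identity writes the
coercivity functional as the integral of a square against a positive weight, for all
admissible potentials at once. Coercivity on long time intervals then follows from the
ergodic theorem. A coupling argument recovers and improves the explicit bound on the
length of the interval.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $N\ge3$ particles in $\R^d$ move according to
\begin{equation}\label{eq:system}
 d\bX_i^t=\frac1N\sum_{j\ne i}\phi(|\bX_j^t-\bX_i^t|)(\bX_j^t-\bX_i^t)\,dt+d\bB_i^t,
 \qquad i=1,\dots,N,
\end{equation}
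where the $\bB_i$ are independent standard Brownian motions and the interaction kernel
$\phi(r)=\Phi'(r)/r$ comes from a potential $\Phi$. Trajectories reveal only sums of pair
forces, so it is not evident that they determine $\phi$. The learning theory of
\cite{BFHM17,LZTM19,LMT20} deals with this through a coercivity condition, which we use
in the form given in \cite{LLMTZ21,LL}. Write $\br_{ij}^t=\bX_i^t-\bX_j^t$.

\begin{definition}[Coercivity condition]
Let $\cH$ be a finite dimensional space of functions $h:\R^d\to\R$ with
$\int_0^T\E[h(\br_{12}^t)^2]dt<\infty$. The coercivity condition holds on $\cH$ over
$[0,T]$ if, for some $c_{\cH,T}>0$ and all $h\in\cH$,
\begin{equation}\label{eq:cc}
 \bar I_T(h):=\frac1T\int_0^T\E\Big[h(\br_{12}^t)h(\br_{13}^t)
 \frac{\ip{\br_{12}^t}{\br_{13}^t}}{|\br_{12}^t||\br_{13}^t|}\Big]dt
 \ \ge\ \frac{c_{\cH,T}}T\int_0^T\E[h(\br_{12}^t)^2]\,dt .
\end{equation}
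\end{definition}

The learning problem involves only radial $h$, but we never need this restriction.

Li, Lu, Maggioni, Tang and Zhang \cite{LLMTZ21} verified the condition for linear systems
with exchangeable Gaussian initial data and for certain stationary systems of three
particles. Li and Lu \cite{LL} reached every $N$, for the potentials
\begin{equation}\label{eq:Phi}
 \Phi=c_1\Phi_0+c_2\Psi,\qquad \Phi_0(r)=(a+r^\theta)^\gamma .
\end{equation}
Here $c_1>0$, $c_2\ge0$, $a\ge0$, $\theta\in(1,2]$, $\gamma\in(0,1]$,
$\alpha:=\theta\gamma>1$, and $\Psi$ is a Borel function such that $x\mapsto\Psi(|x|)$ is
negative definite on $\R^d$. We keep these hypotheses throughout. Their main theorem
\cite[Theorems 4.1--4.2]{LL} states that, when the relative positions are stationary,
$\bar I_T(h)>0$ for every nonzero square integrable $h$, so that \eqref{eq:cc} holds on
every $\cH$. From it they deduce \eqref{eq:cc} for non-stationary systems, bounded $h$ and
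large $T$ \cite[Theorem 5.1]{LL}. Later positivity results, such as those of \cite{TTZ23}
and \cite[Lemma 2.8]{WSL23}, assume independence or conditional independence. We know of
no other proof of the theorems of \cite{LL}.

In this note we prove these theorems by a shorter route, in two steps.

(i) \emph{The stationary case.} As in \cite{LL}, we fix the positions
$z=(\br_{14},\dots,\br_{1N})$. From there, \cite{LL} expands an exponential in powers of an
auxiliary kernel, compares with Gaussian kernels in several cases depending on
$(\theta,\gamma)$, and uses the density of polynomials in weighted $L^2$ spaces. We
observe instead that, for fixed $z$, the functional is a convolution form whose kernel is
the Boltzmann factor $k\propto e^{-2\Phi(|\cdot|)/N}$. Hence
\[
 \bar I_T(h)=(2\pi)^{-d}\iint m(z)\,\hat k(\xi)\,|\hat g_z(\xi)|^2\,d\xi\,dz ,
\]
where $m>0$ and $g_z(u)$ is $h(u)u/|u|$ times a positive function. Since $\hat k$ is
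nonnegative, analytic and not identically zero, it is positive almost everywhere, and the
theorem follows.

(ii) \emph{The non-stationary case.} Positive definiteness of a matrix is an open
condition, so the ergodic theorem gives \eqref{eq:cc} for large $T$. A rate of convergence
is needed only to say how large. In \cite{LL} the rate comes from the entropy theory of
Toscani and Villani \cite{TV00}. We obtain a better one directly, by comparing the
solution with a stationary copy.

The tools are not new. The Fourier criterion for strict positivity of a translation
invariant kernel is classical; see \cite[Chapter 6]{Wen05} and \cite{SGFSL10}. The
negative definiteness of $\Phi_0$ is already used in \cite{LL}. Centering the particles
and driving two copies by the same noise follows \cite{Mal03,CGM08}, and
Lemma~\ref{lem:smooth} is an instance of the coupling by change of measure of
\cite{ATW06,Wang10}.

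Section~\ref{sec:density} writes the stationary density in product form, and
Section~\ref{sec:rate} proves the rate of convergence. Sections~\ref{sec:stat}
and~\ref{sec:nonstat} prove coercivity in the stationary and the non-stationary case.
Appendix~\ref{sec:app} states three textbook facts on positive and negative definite
functions. For the main theorem, the reader needs only formulas
\eqref{eq:growth}--\eqref{eq:w} and Section~\ref{sec:stat}.

\section{The stationary density}\label{sec:density}

Whenever we speak of the process, we assume that \eqref{eq:system} makes sense: $\Phi$ is
locally Lipschitz and solutions do not explode. This is automatic when $c_2=0$ (see
Section~\ref{sec:rate}), and Theorem~\ref{thm:main} does not use it.

The drift in \eqref{eq:system} is $-\nabla J$, where
$J(x)=\frac1N\sum_{i<j}\Phi(|x_i-x_j|)$. Let $\bY^t$ and $\bW^t$ be the orthogonal
projections of $\bX^t$ and $\bB^t$ onto $\cM=\{x\in(\R^d)^N:\sum_ix_i=0\}$. Translating all
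particles together does not change $J$, so
\begin{equation}\label{eq:Y}
 d\bY^t=-\nabla J(\bY^t)\,dt+d\bW^t,\qquad \br_{ij}^t=\bY_i^t-\bY_j^t ,
\end{equation}
and $\bW$ is a standard Brownian motion on $\cM$. Negative definiteness, applied to two
points, gives $\Psi\ge\Psi(0)$. Therefore
\begin{equation}\label{eq:growth}
 \Phi(r)\ge c_1r^\alpha+c_2\Psi(0),
\end{equation}
and $\pi(dy)\propto e^{-2J(y)}dy$ is a probability measure on $\cM$ with moments of all
orders. Set
\begin{equation}\label{eq:k}
 \psi(x)=\tfrac2N\big(\Phi(|x|)-\Phi(0)\big),\qquad k(x)=e^{-\psi(x)},\qquad x\in\R^d .
\end{equation}

\begin{proposition}
The measure $\pi$ is stationary for \eqref{eq:Y}. Under $\pi$, the pair
$(\br_{12},\br_{13})$ has the density
\begin{equation}\label{eq:p}
 p_\infty(u,v)=\int_{\R^{d(N-3)}} m(z)\,w_z(u)\,k(u-v)\,w_z(v)\,dz ,
\end{equation}
where $z=(z_4,\dots,z_N)$ and
\begin{equation}\label{eq:w}
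 w_z(u)=k(u)\prod_{l=4}^Nk(u-z_l),\qquad
 m(z)\propto\prod_{l=4}^Nk(z_l)\prod_{4\le i<j\le N}k(z_i-z_j).
\end{equation}
For $N=3$ there is no integral, $w_z=k$, and $m$ is a positive constant.
\end{proposition}

\begin{proof}
Stationarity is part of Lemma~\ref{lem:gibbs} below. For \eqref{eq:p}, write
$e^{-2J(y)}\propto\prod_{i<j}k(y_i-y_j)$ in the linear coordinates $u=y_1-y_2$,
$v=y_1-y_3$, $z_l=y_1-y_l$ on $\cM$.
\end{proof}

The next lemma is classical for smooth gradient systems. We recall the argument because
$\nabla J$ need not be Lipschitz.

\begin{lemma}\label{lem:gibbs}
The measure $\pi$ is invariant for \eqref{eq:Y}. For any initial law, $\bY^t$ has a
density when $t>0$, and $\frac1T\int_0^T\E F(\bY^t)\,dt\to\int F\,d\pi$ as $T\to\infty$ for
every bounded Borel function $F$.
\end{lemma}

\begin{proof}
By Girsanov's theorem, the law of the path on $[0,t]$ has the positive density
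\[
 G(\omega)=\exp\Big(-\int_0^t\ip{\nabla J(\omega_\tau)}{d\omega_\tau}
 -\frac12\int_0^t|\nabla J(\omega_\tau)|^2d\tau\Big)
\]
with respect to Wiener measure with the same starting point. The weight
$e^{-2J(\omega_0)}G(\omega)$ is invariant under time reversal. Indeed, for smooth $J$ it
equals
$\exp\big(-J(\omega_0)-J(\omega_t)+\frac12\int_0^t(\Delta J-|\nabla J|^2)(\omega_\tau)d\tau\big)$
by It\^o's formula, and in general it is an a.e.\ limit of the weights of mollifications
of $J$. Wiener measure started from Lebesgue measure is also invariant under time reversal,
so $\pi$ is invariant. Since $G>0$, the transition probabilities are equivalent to
Lebesgue measure. Thus $\pi$ is ergodic and $\Law(\bY^t)\ll\pi$ for $t>0$. Birkhoff's
theorem and bounded convergence give the limit.
\end{proof}

\section{Rate of convergence to stationarity}\label{sec:rate}

This section serves only the explicit bounds on $T$ in Section~\ref{sec:nonstat}. Here
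$c_2=0$, as in \cite[Theorem 3.1 and Proposition 3.2]{LL}. Let $p_t$ be the density of
$(\br_{12}^t,\br_{13}^t)$, and let $\|\cdot\|$ be the total variation norm, normalized to
agree with the $L^1$ norm on densities. Positive constants $c,C$ may change from line to
line and do not depend on $t$.

\begin{theorem}\label{thm:rate}
Let $c_2=0$ and $\E|\bY^0|^s<\infty$. If $q>0$ and $q(2-\alpha)\le s-1$, then
\[
 \|p_t-p_\infty\|_{L^1}\le\|\Law(\bY^t)-\pi\|\le Ct^{-q}\qquad\text{for all }t>0 .
\]
\end{theorem}

The exponent in \cite{LL} is $\kappa/2$ with $\kappa=(s-2)/(2-\alpha)$, for $s>2$ and
$\alpha<2$. It is an admissible value of $q$, and we need no entropy condition on the
initial law. The proof uses two lemmas.

\begin{lemma}\label{lem:convex}
The gradient $\nabla J$ is continuous, has at most linear growth, and satisfies
\[
 \ip{\nabla J(x)-\nabla J(y)}{x-y}\ge c\,(1+|y|+|x-y|)^{\alpha-2}|x-y|^2,\qquad x,y\in\cM .
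\]
\end{lemma}

\begin{proof}
Let $V(u)=\Phi_0(|u|)$. Since $0\le\Phi_0'(r)\le\alpha r^{\alpha-1}$, the gradient
$\nabla V$ is continuous and has at most linear growth. At $|u|=r>0$, each eigenvalue of
the Hessian of $V$ is one of
\begin{align*}
 \frac{\Phi_0'(r)}r&=\alpha(a+r^\theta)^{\gamma-1}r^{\theta-2}
   \ge\alpha(1+a)^{\gamma-1}(1+r)^{\alpha-2},\\
 \Phi_0''(r)&=\frac{\Phi_0'(r)}r\Big(\theta-1-(\theta-\alpha)\frac{r^\theta}{a+r^\theta}\Big)
   \ge(\alpha-1)\frac{\Phi_0'(r)}r .
\end{align*}
Integration along a segment gives
$\ip{\nabla V(u)-\nabla V(v)}{u-v}\ge c(1+R)^{\alpha-2}|u-v|^2$ for $|u|,|v|\le R$. Take
$u=x_i-x_j$, $v=y_i-y_j$ and $R=2(|y|+|x-y|)$. Then sum over $i<j$, using
$\sum_{i<j}|\delta_i-\delta_j|^2=N|\delta|^2$ for $\delta=x-y\in\cM$.
\end{proof}

For each path of $\bW$, equation \eqref{eq:Y} is an ordinary differential equation for
$\bY-\bW$. It has a global solution by Peano's theorem and linear growth, and only one
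because $\nabla J$ is monotone. Let $P_t(x,\cdot)$ denote the transition probabilities.

\begin{lemma}\label{lem:smooth}
For $x,y\in\cM$ we have $\|P_1(x,\cdot)-P_1(y,\cdot)\|\le|x-y|$.
\end{lemma}

\begin{proof}
Start $\bY$ at $x$. For $t<1$ solve, path by path as above,
\[
 d\bZ^t=-\nabla J(\bZ^t)\,dt+\eta_t\,dt+d\bW^t,\qquad
 \eta_t=\frac{\bY^t-\bZ^t}{1-t},\qquad \bZ^0=y .
\]
By monotonicity, $\frac d{dt}|\bY^t-\bZ^t|^2\le-\frac2{1-t}|\bY^t-\bZ^t|^2$, so
$|\bY^t-\bZ^t|\le(1-t)|x-y|$. Hence $|\eta_t|\le|x-y|$, and $\bZ^t\to\bY^1$ as $t\to1$. By
Girsanov's theorem, $\bW^t+\int_0^t\eta_\tau d\tau$ is a Brownian motion under
\[
 d\QQ=\exp\Big(-\int_0^1\ip{\eta_t}{d\bW^t}-\frac12\int_0^1|\eta_t|^2dt\Big)d\PP .
\]
So $\bY^1$ has law $P_1(x,\cdot)$ under $\PP$ and law $P_1(y,\cdot)$ under $\QQ$. Pinsker's
inequality gives
$\|\PP-\QQ\|^2\le2\,\E\log\frac{d\PP}{d\QQ}=\E\int_0^1|\eta_t|^2dt\le|x-y|^2$.
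\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rate}}]
Let $\bZ$ be a stationary solution of \eqref{eq:Y} driven by the same $\bW$ as $\bY$, and
put
\[
 D_t=|\bY^t-\bZ^t|,\qquad R_t=1+D_0+\frac1t\int_0^t|\bZ^\tau|\,d\tau .
\]
Stationarity and Minkowski's inequality give $\sup_{t>0}\E R_t^s<\infty$. By
Lemma~\ref{lem:convex}, $D_t$ is nonincreasing and
$\frac d{dt}D_t^2\le-2c(1+D_0+|\bZ^t|)^{\alpha-2}D_t^2$. Integrate this, apply Jensen's
inequality to the convex function $r^{\alpha-2}$, and use $e^{-r}\le Cr^{-q}$:
\[
 D_t\le D_0\exp\big(-c\,tR_t^{\alpha-2}\big)\le Ct^{-q}R_t^{1+q(2-\alpha)}\le Ct^{-q}R_t^s .
\]
By the Markov property and Lemma~\ref{lem:smooth},
\[
 \|\Law(\bY^{t+1})-\pi\|\le\E\|P_1(\bY^t,\cdot)-P_1(\bZ^t,\cdot)\|\le\E D_t\le Ct^{-q}.
\]
The distance between two probability measures is at most $2$, so the shift in time can be
absorbed in $C$. Passing to a marginal does not increase the distance.
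\end{proof}

\section{Coercivity in the stationary case}\label{sec:stat}

Let $\rho(u)=\int p_\infty(u,v)\,dv$. If $\bY^0$ has law $\pi$, then \eqref{eq:cc} reads
$I_\infty(h)\ge c_{\cH,T}\|h\|_{L^2(\rho)}^2$, where
\[
 I_\infty(h)=\iint h(u)h(v)\frac{\ip uv}{|u||v|}\,p_\infty(u,v)\,du\,dv .
\]
Since $p_\infty$ is symmetric, the Cauchy--Schwarz inequality shows that this integral
converges absolutely for $h\in L^2(\rho)$. The following is the main theorem of \cite{LL}.

\begin{theorem}[Coercivity]\label{thm:main}
Let $\Phi$ be as in \eqref{eq:Phi}. Then $I_\infty(h)\ge0$ for all $h\in L^2(\R^d,\rho)$,
with equality only if $h=0$ almost everywhere. Consequently, each finite dimensional
subspace $\cH\subset L^2(\rho)$ has a constant $c_\cH>0$ such that
$I_\infty(h)\ge c_\cH\|h\|^2_{L^2(\rho)}$ on $\cH$.
\end{theorem}

We use two properties of the Boltzmann factor $k$. The second is needed only for unbounded
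$h$.

\begin{lemma}\label{lem:k}
The function $k$ in \eqref{eq:k} is integrable, and
\begin{itemize}
\item[\rm(i)] $\hat k(\xi):=\int e^{-i\ip\xi x}k(x)\,dx>0$ for almost every $\xi\in\R^d$;
\item[\rm(ii)] $k(x+y)\,k(x-y)\ge k(x)^2k(y)^2$ for all $x,y\in\R^d$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $|x|^2$ is negative definite. By Theorem~\ref{thm:facts}(a), it remains so
when we raise it to the power $\theta/2$, add $a$, and raise the result to the power
$\gamma$. Hence $\psi$ is negative definite.

(i) By \eqref{eq:growth}, $k(x)\le Ce^{-|x|}$, so $k$ is integrable and $\hat k$ is real
analytic. The theorems of Schoenberg and Bochner, Theorem~\ref{thm:facts}(b) and (c), give
$\hat k\ge0$. As $\hat k(0)>0$, analyticity forces the zeros of $\hat k$ to form a null set.

(ii) Apply negative definiteness to the points $0,\,x+y,\,x,\,y$ with coefficients
$1,1,-1,-1$. Since $\psi(0)=0$, this gives the familiar inequality
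$\psi(x+y)+\psi(x-y)\le2\psi(x)+2\psi(y)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Define the vector field $g_z(u)=h(u)\,w_z(u)\,u/|u|$.

We first check that $g_z\in L^2(\R^d)$ for almost every $z$; for bounded $h$ this is
obvious. Since $k$ is even and $w_z$ is a product of $N-2$ translates of $k$, the
arithmetic--geometric mean inequality and Lemma~\ref{lem:k}(ii) give
\[
 (k*w_z)(u)=\int k(y)\,\frac{w_z(u+y)+w_z(u-y)}2\,dy\ \ge\ b\,w_z(u),\qquad
 b:=\int k(y)^{N-1}dy>0 .
\]
Therefore, by \eqref{eq:p},
\[
 b\int m(z)\,\|g_z\|_{L^2(\R^d)}^2\,dz
 \le\iint m(z)\,h(u)^2\,w_z(u)\,(k*w_z)(u)\,du\,dz=\|h\|_{L^2(\rho)}^2<\infty .
\]

Now \eqref{eq:p}, Fubini's theorem and Plancherel's identity yield
\begin{align*}
 I_\infty(h)&=\int m(z)\iint\ip{g_z(u)}{g_z(v)}\,k(u-v)\,du\,dv\,dz\\
 &=(2\pi)^{-d}\int m(z)\int\hat k(\xi)\,|\hat g_z(\xi)|^2\,d\xi\,dz .
\end{align*}
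By Lemma~\ref{lem:k}(i), this is nonnegative, and it vanishes only if $g_z=0$ for almost
every $z$. Since $w_z>0$, that forces $h=0$ almost everywhere. Finally, take for $c_\cH$
the minimum of the quadratic form $I_\infty$ on the unit sphere of $\cH$.
\end{proof}

\begin{remark}
The proof uses only that $\psi$ is negative definite and grows at least linearly. It
therefore also covers $\theta\gamma=1$, and $h(u)u/|u|$ may be replaced by any vector
field in $L^2(\rho)$.
\end{remark}

\section{Coercivity in the non-stationary case}\label{sec:nonstat}

We now allow any initial law. Let $\cH\ne\{0\}$ be a finite dimensional subspace of
$L^\infty(\R^d)$ and, following \cite{LL}, put
\[
 S_\cH=\sup_{0\ne h\in\cH}\frac{\|h\|_\infty^2}{I_\infty(h)} .
\]
By Theorem~\ref{thm:main}, $\sqrt{I_\infty}$ is a norm on $\cH$, so $S_\cH<\infty$.
Conversely, the hypothesis $S_\cH<\infty$ of \cite{LL} requires the elements of $\cH$ to be
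bounded.

\begin{theorem}[Coercivity for large time]\label{thm:large}
Let $\Phi$ be as in \eqref{eq:Phi}. The coercivity condition holds on $\cH$ over $[0,T]$
\begin{itemize}
\item[\rm(i)] for all sufficiently large $T$;
\item[\rm(ii)] for all $T>4S_\cH(2CS_\cH)^{2/\kappa}$, if $C,\kappa>0$ are constants such
that $\|p_t-p_\infty\|_{L^1}\le Ct^{-\kappa/2}$ for $t>0$;
\item[\rm(iii)] for all $T>AS_\cH$, if $c_2=0$ and $\E|\bY^0|^2<\infty$; in that case
$A:=\int_0^\infty\|p_t-p_\infty\|_{L^1}dt$ is finite.
\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) gives \cite[Theorem 5.1]{LL}, whose threshold is
$(1+4S_\cH)(2CS_\cH)^{2/\kappa}$. The constants $C,\kappa$ there are those of
\cite[Proposition 3.2]{LL}, which Theorem~\ref{thm:rate} reproves. That proposition
concerns only $\Phi=\Phi_0$. For general $\Psi$ no rate is proved in \cite{LL} or here, but
part (i) holds without one. Part (iii) lowers the order of the threshold from
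$S_\cH^{1+2/\kappa}$ to $S_\cH$.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:large}}]
The time average on the right of \eqref{eq:cc} is at most $\|h\|_\infty^2$, and $\cH$ is
finite dimensional. So it suffices to show that the quadratic form $\bar I_T$ is positive
definite on $\cH$.

By Lemma~\ref{lem:gibbs}, the matrix of $\bar I_T$ in a basis of $\cH$ converges to that of
$I_\infty$, which is positive definite by Theorem~\ref{thm:main}. This proves (i).

Next let $\varepsilon(t)=\|p_t-p_\infty\|_{L^1}\le2$. For $h\in\cH$,
\begin{equation}\label{eq:perturb}
 \bar I_T(h)\ge I_\infty(h)-\frac{\|h\|_\infty^2}T\int_0^T\varepsilon(t)\,dt
 \ge\Big(\frac1{S_\cH}-\frac1T\int_0^T\varepsilon(t)\,dt\Big)\|h\|_\infty^2 .
\end{equation}
In case (ii), $\varepsilon(t)\le1/(2S_\cH)$ for $t\ge T_0:=(2CS_\cH)^{2/\kappa}$. The
average of $\varepsilon$ over $[0,T]$ is then at most $2T_0/T+1/(2S_\cH)$, so the bracket
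in \eqref{eq:perturb} is positive for $T>4S_\cH T_0$. In case (iii),
Theorem~\ref{thm:rate} applies with $s=2$ and $q=\alpha>1$, because $\alpha(2-\alpha)\le1$.
Hence $A<\infty$, and the bracket is positive for $T>AS_\cH$.
\end{proof}

\appendix
\section{Positive and negative definite functions}\label{sec:app}

\begin{definition}
An even function $f:\R^d\to\R$ is positive definite if
$\sum_{i,j}\lambda_i\lambda_jf(x_i-x_j)\ge0$ for all finite families of points
$x_i\in\R^d$ and coefficients $\lambda_i\in\R$. It is negative definite if this sum is
at most $0$ whenever $\sum_i\lambda_i=0$.
\end{definition}

Negative definite functions form a convex cone that contains all real constants. The cone
also contains $|x|^2$, for which the sum equals $-2|\sum_i\lambda_ix_i|^2$.

\begin{theorem}\label{thm:facts}
Let $f:\R^d\to\R$ be even.
\begin{itemize}
\item[\rm(a)] If $f\ge0$ is negative definite and $0<\beta\le1$, then $f^\beta$ is negative
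definite.
\item[\rm(b)] {\rm(Schoenberg)} If $f$ is negative definite, then $e^{-f}$ is positive
definite.
\item[\rm(c)] {\rm(Bochner)} If $f$ is positive definite and integrable, then $\hat f\ge0$.
\end{itemize}
\end{theorem}

Parts (a) and (b) are \cite[3.2.10 and 3.2.2]{BCR84}. For continuous $f$, part (c) follows
from Bochner's theorem \cite[Theorem 6.6]{Wen05} by Fourier inversion. Continuity may be
dropped because a measurable positive definite function agrees almost everywhere with a
continuous positive definite one, a result that goes back to Riesz \cite{Rie33}.

\end{document}
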